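\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Graver}{{\cal G}}
\newcommand{\At}{{\cal A}}
\newcommand{\T}{^\intercal}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{An additive approximation scheme for stochastic $N$-fold integer programs with fixed blocks and random shared resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-stage stochastic integer programs whose first stage is an $N$-fold $4$-block program and whose recourse problems are $N$-fold programs on the same bricks. Both stages thus have variable dimension. We assume fixed blocks, bounded variables and linear costs, and that the constraints and costs of the individual bricks do not depend on the scenario. We show that feasibility can be decided in polynomial time, and that for every fixed $\varepsilon>0$ a feasible solution of cost at most $\OPT+\varepsilon\rho$ can be found in polynomial time. Here $\rho$ is the largest difference between corresponding \emph{unit} recourse costs of two bricks. The error is independent of the number of bricks, the number of scenarios and the right-hand sides. Exact optimization is strongly NP-hard, but it becomes polynomial, for any fixed number of stages, when the bricks have a fixed number of different recourse cost vectors. We apply these results to integer multi-commodity flows with rerouting in a fixed network and to dominance constraints. The main tool is a rounding theorem, proved with Graver bases and discrepancy theory, that serves all scenarios at once.
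\end{abstract}

\section{Introduction}

Let $H$ be an integer matrix. Call a sum of vectors \emph{conformal} if all its terms lie in a common closed orthant. The \emph{Graver basis} $\Graver(H)$ \cite{Graver} consists of the nonzero integer vectors in $\ker(H)$ that are not a conformal sum of two such vectors. Every integer vector in $\ker(H)$ is a conformal sum of elements of $\Graver(H)$. For this reason, bounds on these elements lead to algorithms for integer programs with matrix $H$.

Such bounds are behind the polynomial-time algorithms for $N$-fold programs \cite{DHOW} and for two- and multi-stage stochastic programs \cite{AH,HS,KLO}. Hemmecke, K\"oppe and Weismantel \cite{HKW,HKW2} unified the $N$-fold and the two-stage case through the $4$-block matrices
\[
\left(\begin{smallmatrix}C&D\\B&A\end{smallmatrix}\right)^{(M)}:=
\begin{pmatrix}C&D&\cdots&D\\B&A&&\\\vdots&&\ddots&\\B&&&A\end{pmatrix}
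\]
with $M$ copies of $A$. Building on \cite{CKLPP,ER,Ligthart}, Kouteck\'y, Lassota and Ligthart \cite{KLL} and Jansen, Ohnesorge and Wambsganz \cite{JOW} recently proved that $4$-block programs are fixed-parameter tractable. Nesting the construction once more gives an NP-hard problem \cite{Eiben}.

In these stochastic models a scenario sees the first stage through a fixed number of quantities. In the multi-commodity flow application of \cite{HKW}, for instance, it sees the total load on each arc and charges a penalty. A planner would also like to react to the scenario by \emph{rerouting each commodity}. This takes a block of variables for every pair of a commodity and a scenario. A remark in \cite[Section 2.1]{HKW} asserts, without details, that the problem remains polynomial. We will see that this is true for common rerouting costs and, unless $\mathrm P=\mathrm{NP}$, false for commodity-dependent ones.

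In this paper we treat the general model behind that remark. Fix integer matrices $A,B,C,D,E,F,G,T,W$ of compatible sizes, where $F$ has $d$ rows and $t$ columns. There are $M$ bricks and $N\ge1$ scenarios. The first-stage decisions form the set
\[
X=\left\{x=(x_0,x_1,\dots,x_M)\text{ integer}:\ \left(\begin{smallmatrix}C&D\\B&A\end{smallmatrix}\right)^{(M)}x=b,\ l\le x\le u\right\}.
\]
The recourse cost in scenario $j$ is
\[
Q_j(x)=\min\left\{\sum_{i=1}^M q_i\T y_i+p_j\T z:
\begin{array}{l}
Tx_i+Wy_i=h_i,\quad y_i\in\Z_+^t\quad(i=1,\dots,M),\\[2pt]
Ex_0+F\sum_i y_i+Gz=b_j,\\[2pt]
l_j\le z\le u_j,\quad z\text{ integer}
\end{array}\right\}.
\]
We speak of the \emph{local rows} and the \emph{shared rows} of this program. A point $x\in X$ is \emph{feasible} if all $Q_j(x)$ are finite. Given positive rational probabilities $\pi_j$, the problem is
\[
(\mathrm{SP}):\qquad \OPT=\min\Big\{c\T x+\sum_{j=1}^N\pi_jQ_j(x):x\in X\Big\}.
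\]
All other data are integers, written in binary. All bounds are finite, and no lower bound exceeds its upper bound. We assume $\ker(W)\cap\R_+^t=\{0\}$. This holds whenever upper bounds on $y_i$, written with slack variables, are among the local rows. Note that $h_i$ and $q_i$ are arbitrary but do not depend on $j$. We do not assume complete recourse.

{\bf Example.} Take $T=-1$, $W=(1\ \,1)$, $F=(1\ \,0)$, $h_i=0$, and no other blocks. The deterministic equivalent has the equations $y_{ij}+y'_{ij}=x_i$ and $\sum_iy_{ij}=b_j$. Its incidence graph contains a subdivision of $K_{M,N}$, so its treewidth is unbounded. By deleting one of $y_{ij},y'_{ij}$ for each pair $(i,j)$ we can obtain $Hx=(b_j)_j$ for \emph{any} $H\in\{0,1\}^{N\times M}$. Hence there are Graver basis elements that are exponentially large in $\min(M,N)$, and the constraint matrix alone does not make the problem tractable. \eoproof

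Throughout, constants hidden by $O(\cdot)$ depend only on the fixed blocks, and do so computably. We write $\poly$ for such a constant times a polynomial in the input length whose degree does \emph{not} depend on the blocks. Put
\[
\rho:=\max_{i,i'}\|q_i-q_{i'}\|_\infty .
\]
We can now state our main theorem.

\begin{theorem}\label{thm:main}
For fixed blocks, the following hold for $(\mathrm{SP})$.
\begin{itemize}
\item[(a)] In time $\poly$ one can find a feasible solution or decide that there is none.
\item[(b)] If $(\mathrm{SP})$ is feasible and $0<\varepsilon\le1$, a feasible solution of cost at most $\OPT+\varepsilon\rho$ can be found in time $2^{(2/\varepsilon)^{O(1)}}\poly$.
\item[(c)] If $(\mathrm{SP})$ is feasible and $q_1,\dots,q_M$ take $K$ different values, an optimal solution can be found in time $2^{K^{O(1)}}\poly$.
\end{itemize}
\end{theorem}

The error in (b) is a total over all bricks. It is an arbitrarily small fraction of the cost of one unit of one recourse variable. By comparison, rounding the $q_i$ to a grid and using (c) bounds the error only by $\varepsilon\rho$ times the volume $\sum_i\|y_i\|_1$. A Shapley--Folkman estimate \cite{AE} for the deterministic equivalent grows with the number $Nd$ of shared rows. The case $K=1$ of (c) contains linear $4$-block and two-stage programs with finite bounds.

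Section \ref{sec:flow} shows the limits of Theorem \ref{thm:main}. Exact optimization is strongly NP-hard. Under the Exponential Time Hypothesis (ETH), the time in (b) must be exponential in a power of $1/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, part (b) fails if the $q_i$ depend on the scenario, and part (a) fails if $z$ enters the local rows.

Theorem \ref{thm:main} rests on a structural result. Write $Y(h):=\{y\in\Z_+^t:Wy=h\}$. There is a finite set $\At$ of right-hand sides, called \emph{atoms}, such that every nonempty $Y(h)$ is a Minkowski sum of sets $Y(a)$ with $a\in\At$ (Lemma \ref{lem:atoms}). A \emph{plan} $v=(x,\nu)$ consists of $x\in X$ and numbers $\nu_{ia}\in\Z_+$ with
\[
Tx_i+\sum_{a\in\At}\nu_{ia}\,a=h_i\qquad(i=1,\dots,M).
\]
Let $R_j(v)$ be the recourse cost in scenario $j$ when $y_i$ is restricted to the Minkowski sum that has $\nu_{ia}$ copies of $Y(a)$ for each $a$. Given a partition of the bricks into \emph{classes}, the \emph{profile} of $v$ consists of $x_0$ and the sums $\sum_{i\in\kappa}\nu_{ia}$, one for each class $\kappa$ and each atom $a$. Once a profile of bounded dimension is prescribed, the remaining problem is almost convex.

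\begin{theorem}\label{thm:round}
For fixed blocks and $0<\varepsilon\le1$, the bricks can be partitioned into $O(\varepsilon^{-2t})$ classes with the following property. Let $\bar v=(\bar x,\bar\nu)$ lie in the convex hull of the plans with a given profile. Then there is a plan $\hat v=(\hat x,\hat\nu)$ with this profile such that $c\T\hat x\le c\T\bar x$ and
\[
R_j(\hat v)\le\sum_s\mu_sR_j(v^s)+\varepsilon\rho
\]
for every scenario $j$ and every representation $\bar v=\sum_s\mu_sv^s$ as a convex combination of plans with this profile. The partition and $\hat v$ do not depend on the scenarios. For rational $\bar v$, which counts as part of the input, both can be computed in time $(2/\varepsilon)^{O(1)}\poly$.
\end{theorem}

As the guarantee holds in each scenario, we are not limited to expected costs.

\begin{corollary}\label{cor:vector}
Fix the blocks, and let $U\subseteq\R^{N+1}$ be the projection of an explicitly given rational polyhedron. Within the time of Theorem \ref{thm:main}(b) one can either find a feasible $x$ and a point $\theta\in U$ with
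\[
c\T x\le\theta_0,\qquad Q_j(x)\le\theta_j+\varepsilon\rho\quad(j=1,\dots,N),
\]
or correctly assert that these inequalities have no such solution when $\varepsilon\rho$ is replaced by $0$. Within the time of Theorem \ref{thm:main}(c) one can do the same without the term $\varepsilon\rho$.
\end{corollary}

The exact algorithm extends to a scenario tree of depth $\tau$. The root carries $x\in X$. Every other node $j$, of depth $r$ and with parent $j'$, carries integer vectors $y_{ij}\ge0$ and $l_j\le z_j\le u_j$ subject to
\[
T_ry_{ij'}+Wy_{ij}=h_{ir},\qquad E_rz_{j'}+F\sum_iy_{ij}+Gz_j=b_j .
\]
Here $T_r$ and $E_r$ are fixed blocks, and at the root we read $y_{ij'}=x_i$ and $z_{j'}=x_0$. Node $j$ adds $\pi_j(\sum_iq_{ir}\T y_{ij}+p_j\T z_j)$ to the cost $c\T x$.

\begin{theorem}\label{thm:multi}
Fix the blocks, the depth $\tau$, and the number $K$ of different sequences $(q_{i1},\dots,q_{i\tau})$. Then the multi-stage problem can be solved exactly in polynomial time, and the degree of the polynomial is an absolute constant.
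\end{theorem}

Our proofs use several earlier ideas. Atoms were introduced in \cite{AHLM} and shown to be finite in number in \cite{Maclagan}. Eisenschmidt, K\"oppe and Laugier \cite{EKL} used them to linearize Minkowski sums in survivable network design, and the faithful decompositions of \cite{CKLPP} play a similar role for $N$-fold programs. Our exact algorithms combine this device with the periodic convexity of \cite{KLL,Ligthart}. Convexifying each scenario separately is the relaxation behind dual decomposition \cite{CS}, and Matou\v sek \cite{Matousek} used discrepancy to approximate sums of segments. The main new step here is Theorem \ref{thm:round}, which keeps every scenario feasible while making the error arbitrarily small.

Section \ref{sec:appl} contains two applications and the lower bounds. The results above are proved in Section \ref{sec:proofs}.

\section{Applications}\label{sec:appl}

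We return to the two applications considered in \cite{HKW}, now with an $N$-fold program as recourse.

\subsection{Stochastic integer multi-commodity flow with rerouting}\label{sec:flow}

Let $A$ be the node-arc incidence matrix of a fixed network. In the first stage, commodity $i$ is assigned an integer flow $x_i$ with $Ax_i=d_i$ and $0\le x_i\le u_i$, at cost $c_i\T x_i$. Scenario $j$ then reveals arc capacities $b_j\ge0$. Each commodity may switch to another integer flow $y_i$ satisfying the same constraints, at cost
\[
(q_i^+)\T(y_i-x_i)_++(q_i^-)\T(x_i-y_i)_+ .
\]
Finally, the penalty $p_j\T(\sum_iy_i-b_j)_+$ is due. All rates are nonnegative. The two rules suggested in \cite{HKW} are $q_i^-=q_i^+$, which charges every change, and $q_i^-=0$, which charges additional flow only. Let $\rho$ and $K$ refer to the vectors $q_i=(q_i^+,q_i^-)$.

\begin{theorem}\label{thm:flow}
\begin{itemize}
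\item[(a)] For every fixed network, all statements of Theorem \ref{thm:main} hold for this problem. In particular, it is polynomial-time solvable when all commodities have the same rerouting rates.
\item[(b)] With commodity-dependent rates the problem is strongly NP-hard under either rule, even for five parallel arcs, unit demands and equally likely scenarios. Under ETH, the error $\varepsilon\rho$ cannot be achieved in time $2^{o(\varepsilon^{-1/3})}\poly$.
\end{itemize}
\end{theorem}

\boproof (a) Use the local rows $Ay_i=d_i$ and $y_i-y_i^++y_i^-=x_i$, together with the upper bound $u_i$ on each of $y_i,y_i^+,y_i^-$. The shared rows are $\sum_iy_i-z^++z^-=b_j$, where $0\le z^+\le\sum_iu_i$ and $0\le z^-\le b_j$. This is an instance of $(\mathrm{SP})$.

(b) We reduce from Max-Cut on a graph with $m$ edges and no isolated vertices. Replace each vertex of degree $\delta$ by a path on $2\delta-1$ vertices. Give its edges weight $m+1$ and colour them alternately $2$ and $3$. Attach the $\delta$ original edges to the $\delta$ vertices in odd positions, one to each, with weight $1$ and colour $4$. This edge colouring is proper. A bipartition of least uncut weight cuts all path edges, so its uncut weight is the least number of uncut edges in the original graph.

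Let the new graph have vertices $1,\dots,M$ and edges numbered $1,\dots,m'$. Each vertex becomes a commodity of demand one on parallel arcs $0,\dots,4$. Put $q^+_{i0}=q^+_{i1}=1$. For $a\in\{2,3,4\}$, put $q^+_{ia}=3e$ if $i$ lies on an edge $e$ of colour $a$, and $q^+_{ia}=0$ otherwise. Let $q_i^-=\sigma q_i^+$, where $\sigma\in\{0,1\}$ selects the rule. No rerouting costs more than $6m'M$ in total. We charge $6m'M+1$ for each unit of overload and for each first-stage use of the arcs $2,3,4$. The arcs $0,1$ are free in the first stage. All scenarios will have total capacity $M$. An optimal solution therefore has no overload and first places each commodity $i$ on an arc $\xi_i\in\{0,1\}$.

For an edge $e=\{u,v\}$ of colour $a$, let $I_e=\{i:q^+_{ia}<3e\}$. For $o\in\{0,1\}$, scenario $(e,o)$ has capacity $|I_e|+1$ on arc $a$, capacity $M-|I_e|-1$ on arc $o$, and capacity $0$ elsewhere. Commodity $i$ pays $q^+_{ia}+\sigma$ if it ends on arc $a$, and $(1+\sigma)[\xi_i\ne o]$ if it ends on arc $o$. The difference is within $1$ of $q^+_{ia}$. Hence it is optimal to send $I_e$ and one of $u,v$ to arc $a$. Up to a term independent of $\xi$, the recourse cost is
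\[
(1+\sigma)\Big(\sum_{i:\,q^+_{ia}>3e}[\xi_i\ne o]+\min\big\{[\xi_u\ne o],[\xi_v\ne o]\big\}\Big).
\]
The sum over $o\in\{0,1\}$ is a constant plus $(1+\sigma)[\xi_u=\xi_v]$. Take as many copies of both scenarios as the weight of $e$. The expected cost is then a constant plus $(1+\sigma)/N$ times the uncut weight. All numbers are polynomial in $m$, which proves strong NP-hardness.

We have $N=O(m^2)$ and $\rho=O(m)$, and all objective values are multiples of $1/N$. So some $\varepsilon=\Theta(m^{-3})$ forces an optimal solution. Under ETH, Max-Cut has no $2^{o(m)}$ algorithm, by \cite{IPZ} and the standard linear-size reduction from 3-SAT. \eoproof

The next result explains why we confine randomness to the shared rows and the variables $z$.

\begin{proposition}\label{prop:limits}
For suitable fixed blocks, the following hold.
\begin{itemize}
\item[(a)] If the $q_i$ may depend on the scenario, then for some $\varepsilon_0>0$ it is NP-hard to find a solution of cost at most $\OPT+\varepsilon_0$, even if all their entries lie in $\{0,1,3\}$.
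\item[(b)] If the local rows have the form $Tx_i+Wy_i+T'z=h_i$, then deciding feasibility is NP-hard.
\end{itemize}
\end{proposition}

\boproof (a) Use the previous construction on the original graph, with unit weights, arcs $0,1,2$ and $\sigma=0$. In the two scenarios of an edge $e$, put $q^+_{i2}=3$ for $i\in e$ and $q^+_{i2}=0$ otherwise, and let $I_e$ be the set of vertices outside $e$. The expected cost is a constant plus the number of uncut edges divided by $2m$. The claim follows from the inapproximability of Max-Cut \cite{Hastad}, since a maximum cut has at least $m/2$ edges.

(b) Given a graph on $\{1,\dots,M\}$ and a number $k$, let the first stage be $x_i\in\{0,1\}$, $\sum_ix_i=k$. Each edge $\{u,v\}$ gives a scenario whose bounds fix $z_1=u$ and $z_2=v$. Brick $i$ has four variables in $[0,M]$, bounded below by $i-z_1\pm x_i$ and $i-z_2\pm x_i$. Now
\[
\sum_i\big((i-u+x_i)_++(i-u-x_i)_+\big)=(M-u)(M-u+1)+x_u .
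\]
So one shared row bounding the sum of all these variables expresses $x_u+x_v\le1$. After slack variables are added, the program is feasible exactly if the graph has a stable set of size $k$. \eoproof

\subsection{Second-order dominance constraints with $N$-fold recourse}

In the model of Gollmer, Gotzes and Schultz \cite{GGS}, the random total cost must not exceed a benchmark in the increasing convex order. Let the benchmark take the rational values $a_1,\dots,a_L$, and let $\bar a_k$ be its expected excess over $a_k$. For an integer vector $f$, the problem is
\[
\min\Big\{f\T x:\ x\text{ feasible},\ \sum_j\pi_j\big(c\T x+Q_j(x)-a_k\big)_+\le\bar a_k\ \ (k=1,\dots,L)\Big\}.
\]
The numbers $M,N,L$ and all probabilities, which are rational, are part of the input. Here we let $\rho$ and $K$ refer to the vectors $(c_i,q_i)$, $i=1,\dots,M$.

\begin{theorem}\label{thm:dom}
Fix the blocks. Within the time of Theorem \ref{thm:main}(c), this problem can be solved exactly. Within the time of Theorem \ref{thm:main}(b), one can either correctly assert that it is infeasible, or find a feasible $x$ that satisfies the dominance constraints for the benchmark shifted by $\varepsilon\rho$ and for which $f\T x$ is at most the optimal value of the unshifted problem.
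\end{theorem}

\boproof Add recourse variables $y_i'=x_i-l_i'$ of cost $c_i$, where $l_i'$ is the lower bound on $x_i$, and variables $z'=x_0$ of cost $c_0$. The new recourse cost is $c\T x+Q_j(x)-c^*$ with $c^*=\sum_{i\ge1}c_i\T l_i'$. Apply Corollary \ref{cor:vector} with first-stage cost $f$ and
\[
U=\Big\{\theta:\ \theta_0\le\gamma,\ \sum_j\pi_j(\theta_j+c^*-a_k)_+\le\bar a_k\ \text{ for all }k\Big\}.
\]
This set has a linear description with $NL$ additional variables. Binary search over the integer $\gamma$ finishes the proof. \eoproof

\section{Proof of main results}\label{sec:proofs}

We begin with the known results that we need. The \emph{dual graph} of a matrix joins two rows if some column is nonzero in both. The \emph{primal graph} is the dual graph of the transpose. A graph has \emph{treedepth} at most $\Delta$ if its vertices can be arranged in a rooted forest with at most $\Delta$ levels so that every edge joins a vertex to one of its ancestors. Passing from $H$ to $(H\ I)$ preserves the dual treedepth and raises the primal treedepth by at most one.

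\begin{lemma}\label{lem:known}
For every $\Delta$ there are computable positive integers $g$ and $\chi$ with the following properties. Let $H$ be an integer matrix with entries in $[-\Delta,\Delta]$ and with primal or dual treedepth at most $\Delta$. Let $\Xi$ be any integer matrix with equally many rows and with $k\ge1$ columns.
\begin{itemize}
\item[(i)] All elements of $\Graver(H)$ have $\infty$-norm at most $g$. In the dual case they have $1$-norm at most $g$.
\item[(ii)] Let $f$ be separable convex with values in $\R\cup\{\infty\}$, and suppose that $\varphi(\beta)=\min\{f(s):Hs=\beta,\ s\text{ integer}\}$ is finite for all integer $\beta$. Then, for each integer $\beta$, the function $\xi\mapsto\varphi(\beta+2k\chi\,\Xi\xi)$ on $\Z^k$ extends to a convex function.
\item[(iii)] For fixed $\Delta$, linear integer programs with matrix $(\Xi\ H)$ and finite bounds can be solved in time $2^{O(k^3)}\poly$.
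\end{itemize}
\end{lemma}

For (i), see \cite{EHKKLO,KLO}. The midpoint convexity behind (ii) is due to Ligthart \cite[Section 2]{Ligthart}, and \cite[Lemma 1]{KLL} turns it into convex extensibility. For (iii), see \cite[Lemmas 6 and 7, Section 3.2]{KLL}.

We also use two facts about rational polytopes of known facet complexity. Linear optimization and separation are polynomially equivalent \cite[Chapter 6]{GLS}. Given a separation oracle in dimension $k$, an integer point can be found, if one exists, in oracle time $2^{k^{O(1)}}\poly$; see \cite[Section 6.7]{GLS} and \cite{DPV}.

Our first step is the decomposition into atoms. Its existence is known \cite{Maclagan}. We include a short proof that also shows how to compute $\At$.

\begin{lemma}\label{lem:atoms}
One can compute from $W$ a finite set $\At$ of nonzero vectors with $Y(a)\ne\emptyset$ for all $a\in\At$, such that the following hold. Every plan $v=(x,\nu)$ satisfies $Q_j(x)\le R_j(v)$ for all $j$. Every feasible $x$ extends to a plan with equality for all $j$. The entries of $\nu$ have a computable upper bound of polynomial encoding length.
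\end{lemma}

\boproof By our assumption on $W$, each $Y(h)$ is finite and $Y(0)=\{0\}$. The system $Wy^1=\dots=Wy^S=h$ in the variables $(h,y^1,\dots,y^S)$ has bounded primal treedepth. So its Graver basis elements have $\infty$-norm at most some $g$ independent of $S$. Let $\At$ consist of all integer $a\ne0$ with $\|a\|_\infty\le g$ and $Y(a)\ne\emptyset$.

Suppose $Y(h)=\{y^1,\dots,y^S\}$ is nonempty. Write $(h,y^1,\dots,y^S)$ as a conformal sum of Graver basis elements $(a_k,y_k^1,\dots,y_k^S)$. Then $y_k^s\in Y(a_k)$, and $a_k\ne0$ because $Y(0)=\{0\}$. Thus $h=\sum_ka_k$ and $Y(h)\subseteq\sum_kY(a_k)$. The reverse inclusion holds for every decomposition of $h$. Taking $h=h_i-Tx_i$ gives both claims on $Q_j$.

By Gordan's theorem there is an integer vector $\omega$ with $\omega\T W>0$. Then $\omega\T a\ge1$ for all $a\in\At$, and so $\nu_{ia}\le\omega\T(h_i-Tx_i)$. \eoproof

Let $Y$ be the union of the disjoint sets $Y(a)$, $a\in\At$. It has constant size. If $m_{iy}$ counts how often brick $i$ uses $y\in Y$, then $R_j(v)$ is the optimal value of the integer program
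\begin{equation}\label{eq:atomized}
\begin{array}{rl}
\min&\displaystyle\sum_{i,y}(q_i\T y)\,m_{iy}+p_j\T z\\[2pt]
\text{s.t.}&\displaystyle\sum_{y\in Y(a)}m_{iy}=\nu_{ia}\quad\text{for all }i,a,\\[2pt]
&\displaystyle Ex_0+\sum_{i,y}(Fy)\,m_{iy}+Gz=b_j,\qquad m\ge0,\quad l_j\le z\le u_j .
\end{array}
\end{equation}
Let $L_j(v)$ be the value of its linear relaxation. It is defined for all real $\nu\ge0$, and linear programming duality gives
\begin{equation}\label{eq:dual}
\begin{split}
L_j(v)=\sup_{\lambda\in\R^d}\Big\{&\lambda\T(b_j-Ex_0)+\min_{l_j\le z\le u_j}(p_j-G\T\lambda)\T z\\
&+\sum_{i,a}\nu_{ia}\min_{y\in Y(a)}(q_i-F\T\lambda)\T y\Big\},
\end{split}
\end{equation}
where the value $\infty$ is allowed. In particular, $L_j$ is convex.

We treat $L_j$ and the integrality gap $R_j-L_j$ separately. The gap need not be small, but the profile almost determines it.

\begin{lemma}\label{lem:gap}
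Suppose that $|q_i\T y-q_{i'}\T y|\le\delta$ whenever $y\in Y$ and $i,i'$ lie in the same class. Let $v,v'$ be plans with the same profile. Then $R_j(v)$ is finite if and only if $R_j(v')$ is, and in that case
\[
\big|(R_j-L_j)(v)-(R_j-L_j)(v')\big|=O(\delta).
\]
If $\delta=0$, then $R_j(v)=R_j(v')$.
\end{lemma}

\boproof Let $(m,z)$ be a real solution of \eqref{eq:atomized} for $v$. For each class $\kappa$ and atom $a$, choose a nonnegative matrix $(m'_{iy})_{i\in\kappa,\,y\in Y(a)}$ with row sums $\nu'_{ia}$ and column sums $\sum_{i\in\kappa}m_{iy}$. This is possible because the two totals agree, and $m'$ can be taken integer if $m$ is. Then $(m',z)$ is a solution for $v'$. This proves the claim on finiteness. It also shows that $R_j$ and $L_j$ depend only on the profile if $\delta=0$.

Next we need a proximity bound of the kind proved in \cite{CEHRW}. Suppose that \eqref{eq:atomized} has an integer solution. We claim that for every linear objective there are optimal real and integer solutions at $1$-distance $O(1)$.

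Let $H$ be the matrix of \eqref{eq:atomized}, let $s^*$ be an optimal vertex of the relaxation, and let $s^1$ be an optimal integer solution. Suppose $s^*$ has $f$ fractional coordinates. Their columns are linearly independent. The rows indexed by $(i,a)$ have disjoint supports, and none of them contains exactly one fractional coordinate. Hence $f\le d+f/2$, that is, $f\le2d$. Round these coordinates towards $s^1$ to get an integer vector $s^0$. Then $e=H(s^0-s^*)$ is integer, $\|e\|_1=O(1)$, and $(s^1-s^0,e)\in\ker(H\ I)$.

Write $(s^1-s^0,e)$ as a conformal sum of elements of $\Graver(H\ I)$. They have $1$-norm $O(1)$, since the dual treedepth is at most $d+1$. At most $\|e\|_1$ of them have a nonzero second part. Let $(\gamma,0)$ be the sum of the others. Both $s^*+\gamma$ and $s^1-\gamma$ lie coordinatewise between $s^*$ and $s^1$, so both are feasible. As $s^*$ is optimal, $\gamma$ has nonnegative cost. Thus $s^1-\gamma$ is an optimal integer solution, and $\|s^1-\gamma-s^*\|_1=O(1)$. This proves the claim.

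Now let $w$ be the cost vector of \eqref{eq:atomized}. Obtain $\tilde w$ by replacing each $q_i$ by that of a fixed member of its class. For the cost $\tilde w+\vartheta(w-\tilde w)$, $0\le\vartheta\le1$, the integer and the real optimal value are continuous piecewise linear functions of $\vartheta$. Where such a function is differentiable, its derivative is $(w-\tilde w)\T s$ for every corresponding optimal solution $s$. By the claim and by $\|w-\tilde w\|_\infty\le\delta$, the two derivatives differ by $O(\delta)$. So replacing $w$ by $\tilde w$ changes the gap by $O(\delta)$, both for $v$ and for $v'$. For $\tilde w$ the two gaps coincide, by the first paragraph. \eoproof

To control $L_j$, we must keep the last sum in \eqref{eq:dual} almost unchanged for all $\lambda$ simultaneously. The next lemma reduces this infinite family of conditions to one matrix with short columns. Dyadic boxes are used in this way in Beck's work on Tusn\'ady's problem \cite{Beck}, where the bounds grow with the number of points. Our functions are Lipschitz, and this lets us sum the errors over all scales.

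\begin{lemma}\label{lem:scales}
Fix $s\ge1$. Let $P_1,\dots,P_M\in[0,1)^s$ be rational, let $r_0\in\Z_+$, and group the indices $i$ into classes by the value of $\lfloor2^{r_0}P_i\rfloor$. In time $2^{O(r_0)}\poly$ one can construct a matrix $\Gamma$ with $M$ columns, each of $1$-norm at most $1$, with the following property. If $e\in\R^M$ sums to zero on every class, then for all $\alpha\in\R^s$,
\[
\Big|\sum_{i=1}^Me_i\min_{1\le k\le s}(P_{ik}-\alpha_k)\Big|\le C_s\,2^{-r_0/2}\big(\|\Gamma e\|_\infty+\|e\|_\infty\big),
\]
where $C_s$ depends only on $s$.
\end{lemma}

\boproof Put $r_1=r_0+\lceil\log_2M\rceil+1$ and $P_i^r=\lfloor2^rP_i\rfloor$. For $r\ge1$, put $\beta_i^r=P_i^r-2P_i^{r-1}\in\{0,1\}^s$. A \emph{cell of level $r$} is specified by an index $k$, a vector $\beta\in\{0,1\}^s$, and dyadic subintervals $I_1,\dots,I_s$ of $\{0,\dots,2^r-1\}$. It contains those $i$ for which
\[
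\beta_i^r=\beta\qquad\text{and}\qquad P^{r-1}_{ik'}-P^{r-1}_{ik}+2^{r-1}\in I_{k'}\quad(k'=1,\dots,s).
\]
Each $i$ lies in $s(r+1)^s$ cells of level $r$. For every nonempty cell of level $r$, $r_0<r\le r_1$, let $\Gamma$ have as a row its incidence vector divided by $s(r+1)^{s+2}$. Each column then has $1$-norm at most $\sum_{r\ge1}(r+1)^{-2}<1$. There are at most $Ms(r_1+1)^{s+1}=O(M2^{r_1})$ rows, which gives the running time.

Fix $\alpha$, and put $\alpha^r=\lfloor2^r\alpha\rfloor$ and
\[
\psi_r(i)=2^{-r}\min_k(P^r_{ik}-\alpha^r_k).
\]
The function $\psi_{r_0}$ is constant on classes, so $\sum_ie_i\psi_{r_0}(i)=0$. Moreover, $\psi_{r_1}(i)$ differs from $\min_k(P_{ik}-\alpha_k)$ by at most $2^{-r_1}$. In the sum to be estimated, this causes an error of at most $2^{-r_1}M\|e\|_\infty\le2^{-r_0}\|e\|_\infty$. It remains to compare consecutive levels.

Fix $r$ with $r_0<r\le r_1$, and let $\beta'=\alpha^r-2\alpha^{r-1}\in\{0,1\}^s$. Let $S_i$ be the set of indices at which the integer vector $P_i^{r-1}-\alpha^{r-1}$ attains its minimum. We have
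\[
P_i^r-\alpha^r=2(P_i^{r-1}-\alpha^{r-1})+(\beta_i^r-\beta').
\]
Outside $S_i$ the first term exceeds its minimum by at least $2$, and the second term has entries in $\{-1,0,1\}$. So the left-hand side attains its minimum in $S_i$, and
\[
\psi_r(i)-\psi_{r-1}(i)=2^{-r}\min_{k\in S_i}(\beta^r_{ik}-\beta'_k).
\]
This number has absolute value at most $2^{-r}$ and is determined by the pair $(\beta_i^r,S_i)$.

There are at most $4^s$ such pairs $(\beta,S)$. Fix one, and choose $k\in S$. The condition $S_i=S$ says that $P^{r-1}_{ik'}-P^{r-1}_{ik}$ equals $\alpha^{r-1}_{k'}-\alpha^{r-1}_k$ for $k'\in S$ and exceeds it for $k'\notin S$. Every subinterval of $\{0,\dots,2^r-1\}$ is a disjoint union of at most $2r$ dyadic intervals. Hence the indices $i$ with $(\beta_i^r,S_i)=(\beta,S)$ form a disjoint union of at most $(2r)^s$ cells of level $r$. It follows that
\[
\Big|\sum_ie_i\big(\psi_r(i)-\psi_{r-1}(i)\big)\Big|\le2^{-r}\,4^s\,(2r)^s\,s(r+1)^{s+2}\,\|\Gamma e\|_\infty .
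\]
The right-hand side is at most a constant depending on $s$ times $2^{-r/2}\|\Gamma e\|_\infty$. Summing over $r>r_0$ proves the lemma. \eoproof

We now need a rounding with small error under $\Gamma$ that keeps the first-stage constraints and the profile exactly. The argument below is that of Beck and Fiala \cite{BF}, carried out on the faces of an integer hull, as in \cite{KLS} for matroid bases. Its first step is a variant of \cite[Lemma 11]{Ligthart}.

\begin{lemma}\label{lem:BF}
Let $S=\{v\text{ integer}:Hv=\beta,\ l\le v\le u\}$ with finite bounds, and suppose that all elements of $\Graver(H)$ have $1$-norm at most $g$, where $g\ge1$. Let $\Gamma$ have columns of $1$-norm at most $1$. For every $\bar v\in\conv S$ and every cost vector $c$ there is a point $\hat v\in S$ with
\[
c\T\hat v\le c\T\bar v,\qquad\|\hat v-\bar v\|_\infty\le g,\qquad\|\Gamma(\hat v-\bar v)\|_\infty\le2g^2 .
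\]
For rational data, $\hat v$ can be found in polynomial time with an oracle for linear integer programs with matrix $H$.
\end{lemma}

\boproof Among the probability distributions on $S$ with mean $\bar v$, take one that minimizes the expectation of $\|v\|_2^2$. Suppose that two points $v,v'$ of its support differ by more than $g$ in some coordinate. Then $v'-v$ is a conformal sum $\gamma+\gamma'$ of integer kernel vectors that are both nonzero in this coordinate. The points $v+\gamma$ and $v+\gamma'$ lie in $S$ and have the same sum as $v,v'$. Their squared norms add up to $2\gamma\T\gamma'>0$ less. Moving some probability to them contradicts our choice. Therefore $\bar v$ lies in
\[
P:=\conv\{v\in S:\|v-\bar v\|_\infty\le g\}.
\]

Let $\Phi$ be the face of $P$ on which a linear form $\phi$ is maximal, and let $v,v'$ be vertices of $\Phi$. Write $v'-v$ as a conformal sum of Graver basis elements $\gamma_k$. Each $v+\gamma_k$ lies in $P$, so $\phi(\gamma_k)\le0$. These values sum to zero, and hence each $v+\gamma_k$ lies in $\Phi$. Thus the direction space of $\Phi$ has a basis in $\Graver(H)$. Consequently, the set $J$ of coordinates that are not constant on $\Phi$ has at most $g\dim\Phi$ elements. Call row $r$ of $\Gamma$ \emph{heavy} for $\Phi$ if $\sum_{k\in J}|\Gamma_{rk}|>g$. If $\dim\Phi>0$, there are fewer than $\dim\Phi$ heavy rows.

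Start at $\bar v$ and repeat the following step. Let $\Phi$ be the smallest face of $P$ containing the current point. If $\Phi$ is a vertex, stop and call it $\hat v$. Otherwise, move to a vertex of minimum cost of
\[
\{v\in\Phi:\ (\Gamma v)_r=(\Gamma\bar v)_r\text{ for all rows $r$ heavy for }\Phi\}.
\]
The faces decrease, and so do the sets of heavy rows. Hence this polytope contains the current point, and the cost does not increase. The new point lies in a face of $P$ whose dimension is at most the number of heavy rows. So $\dim\Phi$ drops in every step.

Fix a row $r$, and let $v'$ be the first point for whose face $r$ is not heavy. Then $(\Gamma v')_r=(\Gamma\bar v)_r$. The points $\hat v$ and $v'$ differ only in the set $J$ of this face, and by at most $2g$ in each coordinate. This gives $|(\Gamma(\hat v-\bar v))_r|\le2g^2$.

The oracle optimizes over $P$, so we can separate over $P$. The smallest face containing $v$ has the same affine hull as $P\cap(2v-P)$. Each step can therefore be carried out by the methods of \cite[Chapter 6]{GLS}. Every new point is a vertex of a face of $P$ cut by some of the equations $\Gamma v=\Gamma\bar v$, so its encoding length is polynomial in the original input. \eoproof

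These lemmas give the structural theorem.

{\bf Proof of Theorem \ref{thm:round}.} Fix a partition and a profile, so that $x_0$ is a constant. The plans with this profile are the integer solutions of a system with finite bounds and three kinds of rows: the rows of $D$, the $|\At|$ profile rows of each class, and a constant number of rows for each brick. Arranging them in this order shows that the dual treedepth is $O(1)$, regardless of the number of classes. By Lemma \ref{lem:known}, we may apply Lemma \ref{lem:BF} to this system with $g=O(1)$, and its oracle runs in time $\poly$.

If $\rho=0$, use a single class, let $\hat v$ be a cheapest plan with the given profile, and apply Lemma \ref{lem:gap}. Now let $\rho>0$. Put $\Lambda=4\max_{y\in Y}\|y\|_1$ and define $P_i\in[\frac14,\frac34]^Y$ by
\[
P_{iy}=\frac12+\frac{(q_i-q_1)\T y}{\Lambda\rho}.
\]
Take the classes and the matrix $\Gamma$ of Lemma \ref{lem:scales}, for an $r_0$ chosen below. The cube $q_1+[-\rho,\rho]^t$ contains all $q_i$. Cut it into $2^{r_0t}$ equal cubes. Within each of them, each $P_{iy}$ varies by at most $2^{-r_0-1}$. Hence there are at most $2^{|Y|}2^{r_0t}$ classes. Lemma \ref{lem:gap} applies with $\delta=\Lambda\rho2^{-r_0}$.

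Let $\hat v$ be given by Lemma \ref{lem:BF} for the matrix that has one diagonal block $\Gamma$ on the variables $(\nu_{ia})_i$ for each atom $a$, and zero columns for the $x_i$. No scenario data enter this construction. For each $a$, the vector $e=(\hat\nu_{ia}-\bar\nu_{ia})_i$ sums to zero on every class, and $\|\Gamma e\|_\infty+\|e\|_\infty=O(1)$.

Given $a$ and $\lambda\in\R^d$, put $\alpha_y=\frac12-(q_1-F\T\lambda)\T y/(\Lambda\rho)$ for $y\in Y(a)$. Choose the other $\alpha_y$ sufficiently negative. Then, for all $i$,
\[
\min_{y\in Y(a)}(q_i-F\T\lambda)\T y=\Lambda\rho\,\min_{y\in Y}(P_{iy}-\alpha_y).
\]
By Lemma \ref{lem:scales}, the expression in braces in \eqref{eq:dual} changes by $O(\rho2^{-r_0/2})$ when we pass from $\bar v$ to $\hat v$. This bound is uniform in $\lambda$ and $j$.

Now let $\bar v=\sum_s\mu_sv^s$ be as in the theorem, with all $\mu_s>0$. We may assume that all $R_j(v^s)$ are finite. By the bound just obtained and the convexity of $L_j$,
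\[
L_j(\hat v)\le\sum_s\mu_sL_j(v^s)+O(\rho2^{-r_0/2}).
\]
By Lemma \ref{lem:gap}, $R_j(\hat v)$ is finite and
\[
(R_j-L_j)(\hat v)\le\sum_s\mu_s(R_j-L_j)(v^s)+O(\rho2^{-r_0}).
\]
Add these inequalities. The total error is at most $\varepsilon\rho$ for a suitable $r_0$ with $2^{r_0}=O(\varepsilon^{-2})$. This choice gives $O(\varepsilon^{-2t})$ classes. \eoproof

It remains to find a good profile. Its entries can be exponentially large, so we cannot enumerate. We guess residues instead, as in \cite{CKLPP,ER,KLL}.

\begin{lemma}\label{lem:glue}
Fix $\Delta$. For $j=1,\dots,N$, let $H_j$ and $\Xi_j$ be as in Lemma \ref{lem:known}, and for $n\in\Z^k$ let
\[
S_j(n)=\{s\text{ integer}:H_js=\beta_j+\Xi_jn,\ l_j\le s\le u_j\},
\]
with integer data and $l_j\le u_j$. Let $\Pi$ be the projection of an explicitly given rational polyhedron. In time $2^{k^{O(1)}}\poly$ one can find an integer vector $n$ in a given box and points $s_j\in\conv S_j(n)$ with $(n,s_1,\dots,s_N)\in\Pi$, or decide that there are none.
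\end{lemma}

\boproof Let $\chi$ be the constant of Lemma \ref{lem:known} for the matrices $(H_j\ I)$. We try each $n^0\in\{0,\dots,2k\chi-1\}^k$ and write $n(\xi)=n^0+2k\chi\xi$. Define
\[
P_j=\conv\{(\xi,s):\ \xi\in\Z^k,\ n(\xi)\text{ lies in the box},\ s\in S_j(n(\xi))\}.
\]
We claim that $(\xi,s)\in P_j$ with $\xi\in\Z^k$ implies $s\in\conv S_j(n(\xi))$.

Let $w$ be any cost vector, and let $\Omega$ exceed the variation of $w\T s'$ over $l_j\le s'\le u_j$. By Lemma \ref{lem:known}(ii), the function
\[
\varphi(\xi')=\min\{w\T s'+\Omega\|e\|_1:\ H_js'+e=\beta_j+\Xi_jn(\xi'),\ l_j\le s'\le u_j,\ s',e\text{ integer}\}
\]
extends from $\Z^k$ to a convex function. The inequality $\varphi(\xi')\le w\T s'$ holds at the points that generate $P_j$. Hence $\varphi(\xi)\le w\T s$. By the choice of $\Omega$, a minimizer for $\varphi(\xi)$ has $e=0$. So some $s'\in S_j(n(\xi))$ satisfies $w\T s'\le w\T s$. As $w$ was arbitrary, the claim follows.

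Our task is therefore to find a point with integer $\xi$ in the polytope
\[
\{(\xi,s_1,\dots,s_N):\ (\xi,s_j)\in P_j\text{ for all }j,\ (n(\xi),s_1,\dots,s_N)\in\Pi\}.
\]
By Lemma \ref{lem:known}(iii) we can optimize over each $P_j$, and thus separate over it. So we can separate and optimize over the displayed polytope. This lets us optimize, and thus separate, over its projection to $\xi\in\R^k$. All these polytopes have polynomial facet complexity. We find an integer point $\xi$ of the projection, if there is one, and recover the $s_j$ by linear programming. \eoproof

{\bf Proof of Corollary \ref{cor:vector}.} Take the partition from Theorem \ref{thm:round}. Profiles then have dimension $k=O(\varepsilon^{-2t})$, and by Lemma \ref{lem:atoms} they lie in a known box. Let $S_j(n)$ consist of all $(x_1,\dots,x_M,\nu,m,z)$ such that $(x,\nu)$ is a plan with profile $n$ and $(m,z)$ is an integer solution of \eqref{eq:atomized}. Since $x_0$ is part of $n$, it appears on the right-hand side only. The matrix has bounded entries. It has dual treedepth $O(1)$: put the rows of $D$ and the shared rows first, then the rows of each class, and then the rows of each brick. All variables have bounds of polynomial encoding length.

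Let $\Pi$ express the following conditions: all $s_j$ have the same part $(x_1,\dots,x_M,\nu)$, and there is a $\theta\in U$ such that $c\T x\le\theta_0$ and, for every $j$, the objective of \eqref{eq:atomized} at $s_j$ is at most $\theta_j$. Apply Lemma \ref{lem:glue}.

If some feasible $x$ satisfies the inequalities of the corollary without the term $\varepsilon\rho$, then by Lemma \ref{lem:atoms} the search succeeds. So in case of failure our assertion is correct.

In case of success we obtain a profile $n$, a common fractional point $\bar v$, and, by linear programming, a suitable $\theta\in U$. For each $j$, the relation $s_j\in\conv S_j(n)$ yields a representation $\bar v=\sum_s\mu_sv^s$ by plans with profile $n$ such that $\sum_s\mu_sR_j(v^s)\le\theta_j$. The representation depends on $j$, but the plan $\hat v$ of Theorem \ref{thm:round} does not. Thus $c\T\hat x\le\theta_0$ and
\[
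Q_j(\hat x)\le R_j(\hat v)\le\theta_j+\varepsilon\rho\qquad\text{for all }j.
\]

For the exact version, let the classes be the sets of bricks with equal $q_i$, so that $k=O(K)$. By Lemma \ref{lem:gap}, each $R_j$ is now constant on the plans with profile $n$. We take as $\hat v$ one of these plans that minimizes $c\T x$. \eoproof

{\bf Proof of Theorem \ref{thm:main}.} For (a), replace all $q_i$ by $0$ and apply the exact version of Corollary \ref{cor:vector} with $K=1$ and $U=\R^{N+1}$.

For (b) and (c), use $U=\{\theta:\theta_0+\sum_j\pi_j\theta_j\le\gamma\}$. Let $Z$ be a common denominator of the $\pi_j$. All objective values lie in $\frac1Z\Z$, within known bounds of polynomial encoding length. Binary search finds a $\gamma\in\frac1Z\Z$ for which the algorithm returns a solution, while it returns none for $\gamma-\frac1Z$. Then $\gamma\le\OPT$. The solution has cost at most $\gamma+\varepsilon\rho$ in case (b), and at most $\gamma$ in case (c). Optimal recourse decisions for it are found by solving one $N$-fold program per scenario. \eoproof

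{\bf Proof of Theorem \ref{thm:multi}.} In this proof, constants may also depend on $\tau$ and $K$. A \emph{policy} for $\eta=(\eta_1,\dots,\eta_\tau)$ assigns a vector $y_j\in\Z_+^t$ to every node other than the root, so that $Wy_j=\eta_1$ at depth $1$ and $T_ry_{j'}+Wy_j=\eta_r$ at depth $r\ge2$. Brick $i$ must follow a policy for
\[
\eta^i(x)=(h_{i1}-T_1x_i,h_{i2},\dots,h_{i\tau}).
\]
As a system in the variables $(\eta,(y_j)_j)$, these equations have bounded primal treedepth. By Lemma \ref{lem:known}(i), each such pair is a conformal sum of pairs $(a,(y'_j)_j)$ with entries bounded by a constant $g$, where $(y'_j)_j$ is a policy for $a$. The only policy for $0$ is zero. So every $a$ is nonzero, and there are at most $\|\eta\|_1$ terms. Call these terms \emph{tokens}.

Let $\At$ now be the set of all nonzero integer $a$ with $\|a\|_\infty\le g$. Define plans by $x\in X$ and $\sum_a\nu_{ia}a=\eta^i(x)$, where $\nu_{ia}\in\Z_+$ is at most an upper bound for $\|\eta^i(x)\|_1$ on $X$. Define profiles with respect to the $K$ classes of bricks with equal cost sequences.

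A \emph{history} of length $r$ is a tuple $\sigma=(a,y^1,\dots,y^r)$ with $a\in\At$ and $y^1,\dots,y^r\in\{0,\dots,g\}^t$ that satisfies the policy equations for $a$ at depths $1,\dots,r$. There are $O(1)$ histories. For a node $j$ of depth $r$, let $m_{j\kappa\sigma}\in\Z_+$ count the tokens of class $\kappa$ that have history $\sigma$ along the path to $j$. At the root, these numbers are the entries $\sum_{i\in\kappa}\nu_{ia}$ of the profile. For every node $j$ with parent $j'$, every class $\kappa$ and every history $\sigma'$ at $j'$, we have
\begin{equation}\label{eq:tokens}
\sum_{\sigma\text{ extends }\sigma'}m_{j\kappa\sigma}=m_{j'\kappa\sigma'} .
\end{equation}
The sum $\sum_iy_{ij}$ and the cost $\sum_iq_{ir}\T y_{ij}$ are linear functions of these counts.

Conversely, take a plan and counts that satisfy \eqref{eq:tokens}. Give brick $i$ exactly $\nu_{ia}$ tokens with history $(a)$. Going down the tree, distribute the tokens of each class and history among the extensions of this history as the counts prescribe. The tokens of brick $i$ then add up to a policy for $\eta^i(x)$. The sums $\sum_iy_{ij}$ and the costs are those given by the counts. So the reformulation is exact.

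For a given profile $n$, it splits into two systems. The set $S_1(n)$ of plans has bounded dual treedepth. The set $S_2(n)$ consists of the $(m,z)$ that satisfy \eqref{eq:tokens}, the shared rows and the bounds, where each count is bounded by the largest possible number of tokens. It has bounded primal treedepth, because each node has $O(1)$ variables and each row involves only a node and its parent. Both matrices have bounded entries.

Apply Lemma \ref{lem:glue}, with $\Pi$ stating that the total cost is at most $\gamma$. If it returns a profile $n$, then optimizing separately over $S_1(n)$ and $S_2(n)$ gives an integer solution of cost at most $\gamma$. If it fails, no such solution exists. Binary search over $\gamma$ completes the proof. \eoproof

\end{document}
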